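# The size of convex formulations of the Beckmann model and the stable dynamics model

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a network with $m$ arcs and $S$ origins, the Beckmann and stable dynamics equilibrium problems can be written as convex programs of size $O(Sm)$, although the equilibrium flow has only $m$ coordinates. We prove that no reformulation removes the factor $S$. We allow any auxiliary variables, arbitrary convex constraints and linear matrix inequalities, and charge $r^2$ for a constraint of dimension or order $r$. There are networks of maximum degree three on which every exact formulation has size $\Omega(Sm/\log S)$. For every $\delta>0$ there is $\gamma>0$ such that size $Sm^{1-\delta}$ remains necessary when the optimal value may be wrong by a factor $m^{\gamma}$. For constraints of dimension at most $m^\gamma$, this holds even if the formulation is built for one fixed demand matrix. No complexity hypothesis is used.

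## 1. Introduction

Gasnikov, Dvurechensky, Dorn and Maximov [1] study how network structure reduces the dimension of the equilibrium problems of Beckmann [2] and of Nesterov and de Palma [3]. These problems are posed in terms of route flows, of which there may be exponentially many. They can instead be posed in $m$ arc variables, at the price of a shortest path oracle. Alternatively, the Dorn–Nesterov reformulation [1, Theorem 5] gives an explicit convex program with one term for every origin and every arc.

In practice $S$ can be comparable to $m$, and this program is then quadratic in the size of the network. The same product appears in the running times of recent multicommodity flow algorithms [4, 5]. It is natural to ask whether the reduction of dimension can go further. One could try other auxiliary variables or nonlinear constraints. One could also exploit the fact that an accuracy of a few percent suffices in applications [1, Section 5]. We show that none of these devices helps substantially in the worst case.

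In Section 2 we prove the bound $\Omega(Sm/\log S)$ for exact formulations (Theorem 1). Our network is the layered graph with which Lincoln, Vassilevska Williams and Williams [6] reduce cliques to cycles. We observe that a matrix of Shigeta and Amano [7] can be realized by route lengths in this graph, and we apply the fooling set argument of [8] to each constraint separately.

Section 3 treats approximate formulations (Theorem 2). We use the pseudo-density method of Chan, Lee, Raghavendra and Steurer [9, 10]. The semidefinite bound of [10, Theorem 1.8] loses a factor of two in the exponent and concerns a single matrix inequality. We need the right exponent, and a bound that adds up over constraints of different kinds and sizes. Lemma 5 supplies both.

In Section 4 the demands are fixed in advance (Theorem 3). An error on one origin–destination pair is then invisible in the total cost, so the formulation must be misled on almost all pairs simultaneously. Section 5 compares the results.

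The study of lower bounds for formulations goes back to Yannakakis [11], and most of it concerns superpolynomial growth [9, 10, 13–15]. The sum of squared block orders, which we use to measure semidefinite programs, also appears in [15]. Obstructions for products of general cones are studied in [21]. For polytopes that do have compact formulations, nearly sharp bounds above the dimension are rare. Examples are the permutahedron [16] and the recent near-cubic bound for the spanning tree polytope [17], whose dimension is quadratic. Both concern linear programs. Our bounds reach almost the square of the dimension. We know of no earlier bound of this kind for flows in sparse networks, even for exact linear programs.

## 2. Exact formulations of the equilibrium problem

Let $\Gamma=(V,E)$ be a directed graph with $m$ arcs, and let $W$ be a set of origin–destination pairs with $S$ distinct origins. For arc times $t\ge0$, write $t(p)$ for the length of a route $p$ and $T_w(t)$ for the length of a shortest route of the pair $w$. Let $\Delta(d)\subset\mathbb R^E$ be the set of arc flows obtained by splitting the demands $d=(d_w)$ among routes.

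The Beckmann model minimizes $\sum_e\int_0^{f_e}\tau_e$ over $\Delta(d)$. The stable dynamics model minimizes $\langle\bar t,f\rangle$ over $f\in\Delta(d)$ with $f\le\bar f$. Its dual is

$$\max_{t\ge\bar t}\ \sum_{w}d_wT_w(t)-\langle\bar f,t-\bar t\rangle .$$

The network enters these problems only through $\Delta$ or $T$.

A *convex system* in variables $y$ consists of linear equations and finitely many constraints of two kinds:

- $A_i(y)\in C_i$, where $A_i$ is affine and $C_i\subseteq\mathbb R^{r_i}$ is any convex set;
- $A_i(y)\succeq0$, where $A_i$ is an affine map into the symmetric $r_i\times r_i$ matrices.

We call $r_i\ge1$ the *width* of the constraint and $\Sigma=\sum_i r_i^2$ the *size* of the system. Variables and equations are free. For a linear program, $\Sigma$ is the number of inequalities. For a semidefinite program, it is the number of matrix entries. A second-order cone or log-sum-exp constraint with $r$ terms splits into $O(r)$ constraints of width at most three, so it costs only $O(r)$.

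Let $\rho\ge1$. In the spirit of [18], a convex system is a *formulation with factor $\rho$* if a projection $Q$ of its feasible set satisfies either

$$\{(d,f): d\ge0,\ f\in\Delta(d)\}\subseteq Q\subseteq\{(d,f): d\ge0,\ \rho f\in\Delta(d)+\mathbb R^E_+\}$$

or

$$\{(t,\theta): t\ge0,\ \rho\theta_w\le T_w(t)\ \forall w\}\subseteq Q\subseteq\{(t,\theta): t\ge0,\ \theta_w\le T_w(t)\ \forall w\}.$$

We speak of flow formulations and time formulations, respectively. A formulation is *exact* if $\rho=1$. Any relaxation in the variables $d\ge0$ and $f$ that gives the optimal value of either model within a factor $\rho$ for all data is a flow formulation. To see this, take constant arc times and large capacities, and apply the separation theorem.

In a formulation *for fixed demands*, $d$ is frozen in the first definition. In the second, $\theta$ is a scalar and $T_w(t)$ is replaced by $\sum_w d_wT_w(t)$. Any formulation yields one for fixed demands by adding equations, so lower bounds for fixed demands are stronger.

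The Dorn–Nesterov construction corresponds to the exact time formulation

$$t\ge0,\qquad \pi_{sj}-\pi_{si}\le t_{ij}\quad(s\text{ an origin},\ (i,j)\in E),\qquad \theta_{(s,j)}\le\pi_{sj}-\pi_{ss}. \tag{1}$$

Its size is $O(Sm)$.

**Theorem 1.** *Let $S\ge2$ and $m\ge24S\log_2S$. There is an acyclic network of maximum degree three, with at most $m$ arcs and at most $S$ pairs, for which every exact formulation has size at least $Sm/(240\log_2S)$. This holds even for the fixed demands $d\equiv1$.*

We first pass from formulations to matrices. A *block of order $r$* is either an entrywise nonnegative matrix of rank at most $r$, or a matrix with entries $\operatorname{tr}(A_aB_b)$, where $A_a$ and $B_b$ are positive semidefinite of order $r$. Blocks remain blocks under transposition, passage to submatrices and positive scaling of rows.

**Lemma 1 (cf. [11, 12]).** *Take finitely many feasible points $y_a$ of a convex system, and finitely many affine functions $h_b$ that are nonnegative on its feasible set. The matrix $(h_b(y_a))$ is the sum of one block of order $1$ and, for each constraint, one block of order at most $r_i+1$. The squared orders sum to at most $4\Sigma+1$.*

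The proof is in the Appendix.

**Lemma 2.** *Let $t^z\ge0$ be finitely many vectors of arc times under which every route has length at least $L$. A formulation with factor $\rho$ gives a decomposition, as in Lemma 1, of the matrix*

$$M(p,z)=\rho\,t^z(p)-L, \tag{2}$$

*whose rows are the routes. A formulation for the fixed demands $d\equiv1$ gives such a decomposition of*

$$M(\mathbf p,z)=\sum_{w\in W}\bigl(\rho\,t^z(p_w)-L\bigr), \tag{3}$$

*whose rows are the choices $\mathbf p=(p_w)$ of one route for each pair.*

**Proof.** For a flow formulation, use the functions $\rho\langle t^z,f\rangle-L\sum_wd_w$. The points are the unit flows on single routes for (2), and the flows $f^{\mathbf p}$ of the choices $\mathbf p$ for (3).

For a time formulation, (2) comes from the points $(t^z,L\mathbf 1/\rho)$ and the functions $\rho(t(p)-\theta_w)$, where $w$ is the pair of $p$. Similarly, (3) comes from the points $(t^z,L|W|/\rho)$ and the functions $\rho(\langle t,f^{\mathbf p}\rangle-\theta)$. □

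**The network.** Fix $k\ge2$, put $K=2k-1$, and take finite alphabets $X_1,\dots,X_K$. Positions are read modulo $K$. The $l$-th *window* is $I_l=\{l,\dots,l+k-1\}$.

There are $K+1$ layers of vertices. The layer $V_l$ consists of the words $(x_l,\dots,x_{l+k-2})$, so $V_{K+1}$ is a copy of $V_1$. For $1\le l\le K$, each word $(x_l,\dots,x_{l+k-1})$ is an arc from its prefix in $V_l$ to its suffix in $V_{l+1}$. Choose a set $W\subseteq V_1$ of origins and pair each with its copy in $V_{K+1}$.

A path through all layers spells a word of length $K+k-1$. It ends at the copy of its first vertex exactly when the last $k-1$ letters repeat the first $k-1$. The routes therefore correspond to the set $X$ of words $x=(x_1,\dots,x_K)$ that begin with an element of $W$. The route $p_x$ uses the arcs $x_{I_1},\dots,x_{I_K}$. We also give each pair a direct arc, its *bypass*. Bypasses are needed only for fixed demands.

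To obtain maximum degree three, replace each vertex by a directed path with one node for each incident arc, the incoming arcs first. The new arcs always have time zero. This preserves routes and their lengths, and at most triples the number of arcs. If $|X_1|=\dots=|X_{K-1}|=q$ and $|X_K|=q'\ge q$, the final network has at most $6kq^{k-1}q'$ arcs.

The next lemma restates the construction of Shigeta and Amano. We need the additional observation that each term sees only one window, so we include a proof.

**Lemma 3 (after [7]).** *There are functions $g_l:\{-1,0,1\}^K\to\{0,1\}$, with $g_l$ depending only on the coordinates in $I_l$, such that $\psi=1-\sum_{l=1}^Kg_l$ satisfies*

$$\psi\ge0,\qquad\psi(0)=1,\qquad\psi(\sigma)\psi(-\sigma)=0\quad\text{for }\sigma\ne0 .$$

**Proof.** Write $h_j$ for the function attached to the window that ends at position $j$.

For $j>k$, let $h_j(\sigma)=1$ exactly when $\sigma_{j-k+1}=\dots=\sigma_{j-1}=0$ and $\sigma_j=1$.

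For $j\le k$, the window is $\{1,\dots,j\}\cup\{j+k,\dots,K\}$. Let $j^*$ be the first nonzero position in $\{j+k,\dots,K\}$, or $j^*=j$ if there is none. Let $h_j(\sigma)=1$ exactly when $j$ is the first nonzero position of $\sigma$ and $\sigma_{j^*}=-1$.

Suppose $h_j(\sigma)=h_{j'}(\sigma)=1$ with $j<j'$. Since $\sigma_j\ne0$, we must have $j'>k$. The $k-1$ positions before $j'$ are then zero, so $j\le j'-k<k$. These zero positions include $j+k,\dots,j'-1$, hence $j^*=j'$. Now $h_j=1$ requires $\sigma_{j'}=-1$, while $h_{j'}=1$ requires $\sigma_{j'}=1$. This contradiction proves $\psi\ge0$.

Clearly $\psi(0)=1$. If $j$ is the first nonzero position of $\sigma\ne0$, then $h_j$ equals $1$ at either $\sigma$ or $-\sigma$. □

**Proof of Theorem 1.** Take the alphabets to be sets of integers. For $y\in X$, give the arc $x_{I_l}$ the time $1-g_l(\operatorname{sgn}(x-y))$. This is well defined, because $g_l$ sees only $I_l$. Give each bypass the time $L=K-1$. The route $p_x$ then has length $L+M(x,y)$, where

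$$M(x,y)=\psi(\operatorname{sgn}(x-y)).$$

For $\rho=1$, this matrix is a submatrix of (2). It is also a submatrix of (3): send one pair along $p_x$ and all others along their bypasses. Thus $M=\sum_iM_i$ is a sum of blocks.

We have $M(x,x)=1$ and $M(x,y)M(y,x)=0$ for $x\ne y$. Blocks are nonnegative, so each $M_i$ inherits the second property. We claim that a block of order $r$ has at most $r^2$ nonzero diagonal entries.

If $M_i$ has rank at most $r$, the entrywise product of $M_i$ and $M_i^{\top}$ is diagonal and has rank at most $r^2$, which gives the claim [8]. Suppose instead that $M_i(x,y)=\operatorname{tr}(A_xB_y)$. Whenever $M_i(x,x)>0$, choose non-orthogonal vectors $u_x$ and $v_x$ in the ranges of $A_x$ and $B_x$, as in [19]. The matrix $\langle u_x,v_y\rangle$ has rank at most $r$ and vanishes wherever $M_i$ does, so the same argument applies. Summing over the blocks gives

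$$4\Sigma+1\ge|X|. \tag{4}$$

Now take $q=2$ and $W=V_1$, and choose $k$ with $2^{k-1}\le S<2^k$. Then $k\le2\log_2S$, and $q'=\lfloor m/(3k2^k)\rfloor\ge2$. The network has at most $m$ arcs, and

$$|X|=4^{k-1}q'\ge\frac{2^km}{24k}\ge\frac{Sm}{48\log_2S}.$$

Since $|X|\ge8$, inequality (4) gives $\Sigma\ge|X|/5$. □

**Remark 1.** The exponent $2$ in the definition of size cannot be lowered in Theorem 1. The set $\Delta(d)$ is itself a single constraint of width $m$, and $S$ can be of order $m/\log m$.

## 3. Approximate formulations with variable demands

Fix $\delta\in(0,1)$, let $m$ be large, and let $m^\delta\le S\le m$. Put

$$k=\lceil4/\delta\rceil,\qquad q=\Bigl\lfloor\min\bigl\{S^{1/(k-2)},(m/6k)^{1/k}\bigr\}\Bigr\rfloor,\qquad q'=\Bigl\lfloor\frac{m}{6kq^{k-1}}\Bigr\rfloor .$$

Take $X_1=\dots=X_{K-1}=\mathbb Z_q$ and $|X_K|=q'$. Let $W$ consist of the $q^{k-2}$ words of $V_1$ whose letters sum to zero. This choice of $W$ matters only in Section 4. Call the resulting network $\Gamma_\delta(S,m)$. It has at most $m$ arcs and at most $S$ pairs, and

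$$q=\Omega(m^{\delta/k}),\qquad m^2\ge|X|=|W|\,q^{k-1}q'=\Omega(Sm^{1-\delta/2}). \tag{5}$$

From now on, implied constants may depend on $k$ and $\delta$.

**Theorem 2.** *For every $\delta\in(0,1)$ there is $\gamma>0$ such that, for all sufficiently large $m$, every formulation for $\Gamma_\delta(S,m)$ with factor $\rho\le m^\gamma$ has size at least $Sm^{1-\delta}$.*

The plan is to construct a signed density under which a route looks much shorter than it can be. We then show that a block of order $r$ can detect this on only about $r^2$ routes.

Call a nonempty family $\mathcal J$ of subsets of $[K]=\{1,\dots,K\}$ *thin* if $J\cup J'\ne[K]$ for all $J,J'\in\mathcal J$. For a finite set $\Omega$, let $H_{\mathcal J}$ be the span of the functions on $\Omega^K$ that depend only on the coordinates in a single member of $\mathcal J$. Expectations are taken under the uniform distribution. A function $D:\Omega^K\to\mathbb R$ is *admissible* if $\mathbb ED=1$ and, for every thin $\mathcal J$,

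- (a) $\mathbb E[Dg]\ge0$ for all nonnegative $g\in H_{\mathcal J}$;
- (b) $\mathbb E[Dg^2]\ge0$ for all $g\in H_{\mathcal J}$.

**Lemma 4.** *For every $\rho\ge1$ there are a finite set $\Omega$, an admissible $D$, and functions $c_l:\Omega^K\to\{0,1\}$ depending only on $I_l$, such that*

$$\sum_lc_l\ge1,\qquad\mathbb E\Bigl[D\sum_lc_l\Bigr]\le\frac1{2\rho},\qquad|\Omega|,\ \|D\|_\infty\le(2\rho)^{O(1)} .$$

**Proof.** Begin with the alphabet $\{-1,0,1\}$. Let $\mathcal C$ be the convex cone generated by the functions $g$ in (a) and $g^2$ in (b). The generators are nonnegative, and those of mean one form a compact set, so $\mathcal C$ is closed.

Suppose $\psi\in\mathcal C$. Then some $g\in H_{\mathcal J}$, with $\mathcal J$ thin, is nonzero at $0$ and vanishes wherever $\psi$ does. By Lemma 3, $g(\sigma)g(-\sigma)$ is a nonzero multiple of the indicator of $0$. By thinness, it is also a sum of functions each of which ignores some coordinate. The alternating sum over $\{0,1\}^K$ vanishes on each such function but not on the indicator of $0$, a contradiction.

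Separate $\psi$ from $\mathcal C$. The separating function has nonnegative mean, since $1\in\mathcal C$. After adding a small positive constant and normalizing, we obtain an admissible $D_0$ with $\mathbb E[D_0\psi]=-\beta<0$. The numbers $\pi_l=\mathbb E[D_0g_l]$ sum to $1+\beta$.

Now let $\Omega=\{-1,0,1\}^n$. View a point of $\Omega^K$ as $n$ sign vectors $\sigma^1,\dots,\sigma^n$, and put $D=\prod_iD_0(\sigma^i)$. Property (b) persists, because the new quadratic form is a restriction of a tensor power of the old one. For (a), Farkas' lemma gives a probability distribution with the same marginals as $D_0$ on all $J\in\mathcal J$. Its $n$-th power has the same marginals as $D$ on these sets. Hence $D$ is admissible.

Let $c_l=1$ exactly when $\frac1n\sum_ig_l(\sigma^i)\le\pi_l-\beta/K$. Since $\sum_lg_l\le1$, at least one $c_l$ equals $1$. The family $\{I_l\}$ is thin, so the marginal of $D_0$ on $I_l$ is a probability distribution. Hoeffding's inequality therefore gives $\mathbb E[Dc_l]\le\exp(-2n\beta^2/K^2)$. Take $n=\lceil K^2\ln(2K\rho)/(2\beta^2)\rceil$. □

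Give each letter $(l,v)$, $v\in X_l$, an independent uniform label $z_{l,v}\in\Omega$. Identify a word $x$ with the set of its $K$ letters. Write $z(x)\in\Omega^K$ for their labels, and $x_J$ for the letters in positions $J$.

Fix an orthonormal basis of functions on $\Omega$ that contains the constant $1$. Products of its elements form an orthonormal basis $\{\chi_\alpha\}$ for functions of $z$. The *support* of $\alpha$ is the set of letters on which $\chi_\alpha$ depends, and its cardinality is the *degree*.

We use hypercontractivity in the following form [20, Theorem 10.21]. If $G$ has degree at most $n$ and $p>2$, then

$$\|G\|_p\le(p|\Omega|)^{n/2}\|G\|_2 . \tag{6}$$

If $0\le F\le2^p$ and $\mathbb EF=1$, then $\|F\|_{p/(p-1)}\le2$. By Hölder's inequality and (6), the part of $F$ of degree at most $n$ therefore satisfies

$$\|F^{\le n}\|_2\le2(p|\Omega|)^{n/2}. \tag{7}$$

**Lemma 5.** *Let $D$ be admissible, and let $R\ge16$ be an integer with $|\Omega|,\|D\|_\infty\le R$. Let $Y\subseteq X$, and let $(F_x(z))_{x\in Y,\,z}$ be a block of order $r\le2^R$. Suppose that for every $x\in Y$*

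$$\mathbb EF_x=1,\qquad F_x\le2^R,\qquad\mathbb E\bigl[D(z(x))F_x\bigr]\le-1/R .$$

*Then $|Y|\le r^2R^{O(1)}$.*

**Proof.** In each case below we declare certain sets of letters *heavy*, including the empty set, and put $\mathcal J_x=\{J: x_J\text{ is heavy}\}$. If $\mathcal J_x$ is not thin, then $x$ is the union of two heavy sets. The number of such words is at most the square of the number of heavy sets.

*Case 1: the block has rank at most $r$.* Let $\Pi$ be the orthogonal projector onto the span of the functions $F_x^{\le K}$. The weights $\omega_\alpha=\|\Pi\chi_\alpha\|_2^2$ sum to at most $r$. For $\alpha$ of degree at most $K$, (7) gives

$$|\widehat F_x(\alpha)|=|\langle F_x^{\le K},\Pi\chi_\alpha\rangle|\le2R^K\sqrt{\omega_\alpha}.$$

Call a nonempty set heavy if it is the support of some $\alpha$ with $\omega_\alpha>R^{-6K-6}$. There are at most $rR^{6K+6}+1$ heavy sets.

Suppose $\mathcal J_x$ is thin for some $x\in Y$. The nonnegative function $\mathbb E[F_x\mid z(x)]$ is a sum of at most $R^K$ terms $\widehat F_x(\alpha)\chi_\alpha$, with $\|\chi_\alpha\|_\infty\le R^{K/2}$. The terms whose support is not heavy sum to at most $\epsilon=2R^{-3}$ in absolute value. The others sum to a function $g\in H_{\mathcal J_x}$ with $g+\epsilon\ge0$. By (a),

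$$\mathbb E[D(z(x))F_x]\ge-\epsilon-R\epsilon>-1/R,$$

contrary to the hypothesis. Hence $|Y|\le(rR^{6K+6}+1)^2$.

*Case 2: $F_x(z)=\operatorname{tr}(A_xB_z)$.* As in [10], we replace $B_z$ by the square of a matrix function of low degree, and then split that function according to the letters of $x$.

Restrict to the range of the average of the $A_x$, and change basis so that this average is $I$. Then $\operatorname{tr}B_z\le2^R$ and $\mathbb E\operatorname{tr}B_z=1$.

Put $\Lambda=rR^{C}$, where the constant $C$ is chosen at the end. Call a set of letters heavy if it is contained in more than $|Y|/\Lambda$ words of $Y$. There are at most $2^K\Lambda$ heavy sets. Suppose, for a contradiction, that $|Y|\ge4^{K+1}\Lambda^2$. By the count above and Markov's inequality, the set

$$Y'=\{x\in Y:\ \mathcal J_x\text{ is thin},\ \operatorname{tr}A_x\le4r\}$$

contains at least half of $Y$. Define

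$$\Phi(z)=\frac1{|Y|}\sum_{x\in Y'}D(z(x))A_x,\qquad\epsilon=\frac1{8R}.$$

The entries of $\Phi$ have degree at most $K$, its eigenvalues lie in $[-R,R]$, and $\mathbb E\operatorname{tr}(\Phi B)\le-4\epsilon$.

Let $\Pi_z$ project onto the eigenvectors of $\Phi(z)$ with eigenvalue at most $-3\epsilon$. Since $\Phi\succeq-3\epsilon I-R\Pi$, we have $\mathbb E\operatorname{tr}(\Pi B)\ge\epsilon/R$, and hence $\mathbb E\operatorname{tr}\Pi\ge\epsilon2^{-R}/R$.

Put $n=16R^3$ and $G=(RI-\Phi)^n$. Separating the eigenvalues above $-\epsilon$ from those at most $-3\epsilon$, and discarding the other terms, which are nonpositive, gives

$$\mathbb E\operatorname{tr}\bigl((\Phi+\epsilon I)G^2\bigr)\le2Rr(R+\epsilon)^{2n}-\frac{2\epsilon^2}{R2^R}(R+3\epsilon)^{2n}<0 .$$

The last inequality holds because

$$\Bigl(\frac{R+3\epsilon}{R+\epsilon}\Bigr)^{2n}\ge\Bigl(1+\frac1{8R^2}\Bigr)^{32R^3}\ge2^{4R}>64R^4r2^R .$$

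Scale $G$ so that $\mathbb E\|G\|_F^2=1$, where $\|\cdot\|_F$ is the Frobenius norm. Then

$$\frac1{|Y|}\sum_{x\in Y'}\mathbb E\Bigl[D(z(x))\,\|A_x^{1/2}G\|_F^2\Bigr]<-\epsilon,\qquad\frac1{|Y|}\sum_{x\in Y'}\mathbb E\|A_x^{1/2}G\|_F^2\le1 . \tag{8}$$

Expand $G=\sum_\alpha\widehat G_\alpha\chi_\alpha$. Every $\alpha$ that occurs has degree at most $Kn$. Write $G=G'_x+G''_x$, where $G'_x$ collects the terms for which $\operatorname{supp}\alpha\cap x$ is heavy. Once the labels outside $x$ are fixed, each entry of $A_x^{1/2}G_x'$ lies in $H_{\mathcal J_x}$. By (b),

$$\mathbb E\Bigl[D(z(x))\,\|A_x^{1/2}G'_x\|_F^2\Bigr]\ge0\qquad(x\in Y').$$

The support of a fixed $\alpha$ has at most $(Kn+1)^K$ subsets of size at most $K$. Each one that is not heavy lies in at most $|Y|/\Lambda$ words. By Parseval's identity,

$$\eta^2:=\frac1{|Y|}\sum_{x\in Y'}\mathbb E\|A_x^{1/2}G''_x\|_F^2\le\frac{4r(Kn+1)^K}{\Lambda}.$$

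Apply $\|a\|^2=\|a-b\|^2+2\langle a,b\rangle-\|b\|^2$ to $a=A_x^{1/2}G$ and $b=A_x^{1/2}G''_x$. By the Cauchy–Schwarz inequality, the first sum in (8) is at least $-R(2\eta+\eta^2)$. For a sufficiently large $C=C(K)$ this exceeds $-\epsilon$, a contradiction. □

**Proof of Theorem 2.** Take $\Omega$, $D$ and $c_l$ from Lemma 4. Give the arc $x_{I_l}$ the time $c_l(z(x))$, and give each bypass the time $1$. Every route has length at least $1$. By Lemma 2, the matrix

$$M(x,z)=\rho\sum_lc_l(z(x))-1\in[0,K\rho]$$

is a sum of blocks $M_i$ whose squared orders total at most $4\Sigma+1$. We show, for arbitrary alphabets and $W$, that

$$4\Sigma+1\ge\frac{|X|}{(2\rho\log_2(2|X|))^{C}},\qquad C=C(k). \tag{9}$$

We may assume that there are at most $|X|$ blocks, each of order at most $|X|$, since otherwise (9) is immediate. Put $\eta=1/(4K\rho)$. For every $x$,

$$\mathbb E\bigl[(D(z(x))+\eta)M(x,z)\bigr]\le-\tfrac14 .$$

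Assign $x$ to a block $M_i$ that contributes at most $-1/(4|X|)$ to this expectation. The mean of the row $M_i(x,\cdot)$ is then at least $1/(4|X|\|D\|_\infty)$. Dividing the row by its mean gives a function $F_x$ with

$$\mathbb EF_x=1,\qquad F_x\le4K\rho|X|\|D\|_\infty,\qquad\mathbb E[D(z(x))F_x]\le-\eta .$$

Lemma 5 applies to the words assigned to each block, with $R\le(2\rho\log_2(2|X|))^{O(1)}$. Summing over the blocks proves (9). By (5), the theorem follows with $\gamma=\delta/(3C)$. □

The smallest case of the construction is already a road network.

**Corollary.** *For $1\le S\le q$ there is a one-way street grid with turn restrictions, with $m=\Theta(q^2)$ arcs including turns and with $S$ pairs, on which exact formulations have size $\Omega(Sm)$. On the same grid, formulations with factor $\rho$ have size at least $Sm/(2\rho\log m)^{O(1)}$.*

**Proof.** Take $k=2$, $|X_1|=S$, $|X_2|=|X_3|=q$ and $W=V_1$, without bypasses. Degree reduction turns each of the four layers into a bundle of parallel streets. Direct the bundles east, north, east and north, in a staircase, and allow only the turns from each bundle to the next. Here $|X|=Sq^2$, and (4) and (9) apply. □

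## 4. Approximate formulations for a fixed demand matrix

A formulation built for known demands need only approximate the total $\sum_wd_wT_w(t)$. The randomization of this sum in [1, Section 3] suggests that savings might be possible here. The next theorem rules them out for linear, second-order cone, exponential cone and power cone programs, among others.

**Theorem 3.** *For every $\delta\in(0,1)$ there is $\gamma>0$ with the following property for all sufficiently large $m$. Every formulation for $\Gamma_\delta(S,m)$ with fixed demands $d\equiv1$, factor $\rho\le m^\gamma$ and widths at most $m^\gamma$ has size at least $Sm^{1-\delta}$.*

**Proof.** Suppose the size is smaller. Put

$$\kappa=\frac{\delta}{20k},\qquad\gamma=\frac\kappa8,\qquad u=m^\kappa,\qquad\nu=\lceil u^3\rceil,\qquad\ell=\lceil4/\kappa\rceil .$$

*Step 1: arc times and signed densities.* We now label the vertices of the layered graph by independent uniform signs $z_v$. A vertex of $V_{K+1}$ shares the label of its copy in $V_1$, so each route $p_x$ becomes a cycle with $K$ vertices. Call its vertices outside $V_1$ *interior*.

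An arc entering $V_{K+1}$ has time $1$ if the labels of its ends agree, and time $0$ otherwise. Any other arc between consecutive layers has time $1$ if the labels differ, and time $0$ otherwise. Bypasses have time $1$. Every route has length at least $1$, and $\mathbb E\,t^z(p_x)=K/2$.

A *run* of $p_x$ consists of $k$ cyclically consecutive vertices. Exactly two labelings of a run, opposite to each other, give time zero to its $k-1$ arcs. For a set $J$ of even size contained in a run, let $\varepsilon_J$ be the value of $\chi_J=\prod_{v\in J}z_v$ on these labelings. This value does not depend on the run. Indeed, a nonempty such $J$ has exactly one cyclic gap of length at least $k$, since $2k>K$, and $\varepsilon_J$ is determined by the arcs outside that gap.

Put $D_x=\sum_J\varepsilon_J\chi_J$, summing over all such $J$, including the empty set. The conditional expectation of $D_x$ on a run is the density of the uniform distribution on its two zero-time labelings. Therefore

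$$\mathbb ED_x=1,\qquad\mathbb E[D_x\,t^z(p_x)]=0 .$$

The sum defining $D_x$ has at most $2^K$ terms, and each nonconstant term involves an interior vertex.

*Step 2: the vertices that a block watches.* By Lemma 2, the matrix (3) with $L=1$ is a sum of $N\le Sm^{1-\delta}+1\le m^2$ blocks. Add $1/(8m^2)$ to every entry of every block. Each resulting matrix has rank at most $r=3m^{2\gamma}$. Each of its *normalized rows*, meaning a row divided by its mean over $z$, is bounded by $m^5$.

For each block, choose a basis of maximum volume among its normalized rows. By Cramer's rule, every normalized row is a combination of the basis rows with coefficients in $[-1,1]$.

Let $H$ be the set of vertices that occur in a character of degree at most $K\ell$ whose coefficient in some basis row of the block exceeds $1/u$ in absolute value. By (7),

$$|H|\le ru^2(\log m)^{O(1)}\le u^{5/2}.$$

Call $p_x$ *watched* if, for some block, its vertices in $H$ do not fit in a run. In that case all cyclic gaps between these vertices are at most $k-1$, so together they display all letters of $x$. Hence at most $Nu^{3K}$ routes are watched. If $p_x$ is not watched, then $\mathbb E[D_x\mid z_H]\ge0$ for every block.

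*Step 3: disjoint candidate routes.* For each pair, sample $\nu$ of its routes $p_x$ independently and uniformly, and call them *candidates*. A pair is *spoiled* if one of its candidates is watched or shares an interior vertex with any other candidate.

An interior vertex displays at most $k-2$ letters of the origin. By the choice of $W$, a uniform word of $X$ therefore visits a uniform vertex in each interior layer. The expected number of candidates through a given interior vertex is at most $\nu|W|/q^{k-1}=\nu/q$. By (5), the expected fraction of spoiled pairs is at most

$$\frac{K\nu^2}{q}+\frac{\nu Nu^{3K}}{|X|}=O\bigl(m^{-14\kappa}+m^{-\delta/5}\bigr)=o(1/\rho).$$

Fix a sample that attains this bound, and discard the candidates of spoiled pairs.

Let each unspoiled pair choose one of its candidates, independently and uniformly. Spoiled pairs use their bypasses. This gives a row $\mathbf p$ of (3). Let $\zeta_a$ indicate that candidate $a$ is chosen, and put

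$$\xi_a=\zeta_a-\frac1\nu,\qquad\mathcal D=\prod_{w\text{ unspoiled}}\Bigl(1+\sum_{a\text{ a candidate of }w}\xi_a(D_a-1)\Bigr).$$

The factors depend on disjoint sets of labels, and each has mean one over $z$. For $a'\ne a$, the function $D_{a'}-1$ is orthogonal to all functions of the labels on $a$. Hence a chosen candidate $a$ satisfies $\mathbb E_z[\mathcal D\,t^z(p_a)]=K/(2\nu)$. For every choice, then,

$$\mathbb E_z[\mathcal D\,M(\mathbf p,z)]\le-(1-o(1))|W| . \tag{10}$$

We show that for some choice, every normalized row $F$ of every block satisfies

$$\mathbb E_z[\mathcal DF]\ge-O(ru^{-1/2}). \tag{11}$$

Fix a block and write $F^H=\mathbb E[F\mid z_H]$.

*Step 4: the contribution of $F^H$.* We have $\mathbb E[\mathcal D\mid z_H]=\prod_w(a_w+e_w)$. Here $a_w\in[0,2^K]$ is the conditional expectation of $D_a$ for the chosen candidate of $w$, and

$$e_w=-\frac1\nu\sum_{a\text{ a candidate of }w}\mathbb E[D_a-1\mid z_H].$$

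At most $|H|$ candidates have an interior vertex in $H$, and all others satisfy $\mathbb E[D_a\mid z_H]=1$. Therefore $\sum_w|e_w|\le2^Ku^{-1/2}$. Moreover, the probability that at least $2\ell$ of the former candidates are chosen is at most $(|H|/\nu)^{2\ell}\le m^{-4}$.

Outside that event, the product differs from $\prod_wa_w\ge0$ by at most $2^{2K\ell}(\exp(2^Ku^{-1/2})-1)$. Since $F^H$ is nonnegative with mean one, $\mathbb E_z[\mathcal DF^H]\ge-O(u^{-1/2})$ for all normalized rows of the block.

*Step 5: the remaining contribution.* Let $F$ be a basis row and put $G=F-F^H$. Then

$$\mathbb E_z[\mathcal DG]=\sum_Ab_A\prod_{a\in A}\xi_a,\qquad b_A=\mathbb E_z\Bigl[G\prod_{a\in A}(D_a-1)\Bigr],$$

where $A$ ranges over nonempty sets of candidates of distinct pairs. Each $b_A$ is a signed sum of at most $2^{K|A|}$ Fourier coefficients of $G$, of degree at most $K|A|$. Different sets $A$ use different coefficients, because the interior vertices of a character identify $A$. The definition of $H$, inequality (7) and Parseval's identity give

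$$\max_{|A|\le\ell}|b_A|=O(1/u),\qquad\sum_{|A|\le\ell}b_A^2\le(\log m)^{O(1)},\qquad\sum_A2^{-K|A|}b_A^2\le m^5 .$$

Different pairs choose independently, and the covariance matrix of the $\xi_a$ of one pair is at most $I/\nu$. So the sum of the terms with $|A|>\ell$ has second moment at most $(2^K/\nu)^\ell m^5=O(m^{-7})$. It exceeds $1/m$ in absolute value with probability $O(m^{-5})$.

Let $U$ be the sum of the terms with $|A|\le\ell$, and put $p=2\ell$. Take an independent copy $\zeta'$ of the choice. By Jensen's inequality, replacing each $\xi_a$ by $\zeta_a-\zeta_a'$ does not decrease $\mathbb EU^p$. By symmetry, we may then multiply these differences by independent uniform signs, one for each pair.

Given $\zeta$ and $\zeta'$, the result is a polynomial of degree at most $\ell$ in the signs. Its squared $L_2$ norm is at most $2^\ell Z$, where

$$Z=\sum_{A\subseteq\mathcal S,\ |A|\le\ell}b_A^2$$

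and $\mathcal S$ is the set of candidates chosen in either copy. By (6), $\mathbb EU^p=O(\mathbb EZ^{\ell})$.

A set $B$ of candidates lies in $\mathcal S$ with probability at most $(2/\nu)^{|B|}$. Expand $Z^\ell$ and sum over its $\ell$ sets one at a time. If $B$ is the union of the preceding sets, then $|B|\le\ell^2$, and the next sum is at most

$$\sum_{|A|\le\ell}b_A^2(2/\nu)^{|A\setminus B|}\le2^{\ell^2}\max_{|A|\le\ell}b_A^2+\frac2\nu\sum_{|A|\le\ell}b_A^2=O(u^{-2}).$$

Thus $\mathbb EU^p=O(u^{-p})$. By Markov's inequality, $|U|>u^{-1/2}$ has probability $O(u^{-\ell})=O(m^{-4})$.

*Step 6: the contradiction.* There are at most $Nr=o(m^4)$ basis rows, so some choice avoids all exceptional events of Steps 4 and 5. Writing $F-F^H$ in terms of the basis rows gives (11).

Apply (11) to the row $\mathbf p$ of each block. The means of these rows sum to at most $K\rho|W|+1/8$, so

$$\mathbb E_z[\mathcal D\,M(\mathbf p,z)]+\tfrac18\ge-O(r\rho u^{-1/2})|W|=-o(|W|).$$

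This contradicts (10). □

## 5. Conclusion

Table 1 collects the lower bounds. In every row, formulation (1) gives the upper bound $O(Sm)$ with linear constraints alone and with no error.

| Accuracy | Demands | Constraints | Network | Lower bound |
|---|---|---|---|---|
| exact | fixed or variable | arbitrary | degree three | $Sm/(240\log_2S)$ |
| factor $m^\gamma$ | variable | arbitrary | degree three | $Sm^{1-\delta}$ |
| factor $m^\gamma$ | fixed | width at most $m^\gamma$ | degree three | $Sm^{1-\delta}$ |
| exact | variable | arbitrary | grid with turn restrictions, $S=O(\sqrt m)$ | $\Omega(Sm)$ |

**Table 1**

In the worst case, then, the Dorn–Nesterov reformulation has essentially optimal size among convex formulations. The bounds also apply to any circuit of minima and nonnegative linear combinations that computes the distances $T_w(t)$, exactly or approximately. Such a circuit gives a time formulation with a constant number of linear constraints for each binary gate.

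These results concern formulations, not running times. They do not restrict methods that adapt the program to the given travel times and capacities, such as column generation or the shortest path methods of [1, Sections 2 and 3]. Two cases remain open: planar networks without turn restrictions, and approximate formulations for fixed demands with constraints of unrestricted width.

## Appendix

**Proof of Lemma 1.** Let $\bar y$ be the average of the points $y_a$, and let $\mathcal L$ be their affine hull. All equations of the system hold on $\mathcal L$.

For a constraint of the first kind, let $C'_i$ be the convex hull of the points $A_i(y_a)$. For a matrix inequality, let $C_i'$ be the cone of positive semidefinite matrices whose range lies in that of $A_i(\bar y)$. In both cases, $C_i'$ is contained in the original constraint set, contains every $A_i(y_a)$, and has $A_i(\bar y)$ in its relative interior. Write $A=(A_i)_i$.

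Fix $h=h_b$. In the affine space $\mathbb R\times\prod_i\operatorname{aff}C'_i$, the affine subspace $\{(h(y),A(y)):y\in\mathcal L\}$ misses the open convex set $(-\infty,0)\times\prod_i\operatorname{ri}C_i'$. By the Hahn–Banach theorem, some affine function $(s,v)\mapsto\phi(v)-\alpha s$ vanishes on the subspace and is positive on the open set.

It follows that $\alpha\ge0$ and that $\phi\ge0$ on $\prod_iC'_i$. If $\alpha=0$, then $\phi(A(\bar y))$ would be both zero and positive. We may therefore take $\alpha=1$, so that $h=\phi\circ A$ on $\mathcal L$.

Split $\phi$ into affine functions of the separate factors, and subtract from each its infimum. This gives

$$h_b(y_a)=c_b+\sum_i\lambda_{i,b}(A_i(y_a)),$$

where $c_b\ge0$ and $\lambda_{i,b}$ is affine with infimum zero on $C_i'$.

The constants $c_b$ form a block of order $1$. For a constraint of the first kind, the $i$-th term is a nonnegative matrix of rank at most $r_i+1$. For a matrix inequality, $C_i'$ is a cone, so $\lambda_{i,b}$ is linear and nonnegative on it. By self-duality of the semidefinite cone, $\lambda_{i,b}(\cdot)=\operatorname{tr}(B_{i,b}\,\cdot)$ for some $B_{i,b}\succeq0$. Finally, $(r_i+1)^2\le4r_i^2$. □
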